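# How Far Can Step-Sizes Accelerate the Riemannian Computation of Dominant Generalized Eigenspaces?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Riemannian gradient method for a top-$k$ generalized eigenspace has been analyzed with small step-sizes that depend on the start, while it is run with long Barzilai-Borwein steps. We determine how much the choice of step-sizes can achieve in the worst case over starts. Let $\kappa$ be the spectral spread divided by the structured eigenvalue gap $\Delta$, and let $K$ bound the tangent of the largest initial principal angle. For $k\ge2$, exact gradients, and predetermined steps of size $O(1/\Delta)$, reducing this tangent by a factor $\epsilon$ takes
$$\widetilde\Theta\big(K+\sqrt{K\kappa}+\sqrt\kappa\log(1/\epsilon)\big)$$
iterations. The upper bound allows a repeated $k$-th eigenvalue. Thus the known quadratic dependence on the gap improves to a square root without momentum. However, the dependence on the start is necessarily polynomial, unlike that of the power method. We also construct high-dimensional matrix pairs on which every step-size rule with a prescribed finite cap, however adaptive, needs $\Omega(\min\{K,\kappa\log K\})$ iterations.

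## 1 INTRODUCTION

Let $A,B\in\mathbb R^{n\times n}$ be symmetric with $B\succ0$. A dominant $k$-dimensional generalized eigenspace is spanned by a maximizer of $\frac12\mathrm{tr}(X^\top AX)$ subject to $X^\top BX=I$. The rgGenELinK algorithm of Xu and Li (2020) solves this problem by Riemannian gradient ascent. With exact inner solves, its update is
$$X_{t+1}=\mathrm{GS}_B\big(X_t+\alpha_t(B^{-1}-X_tX_t^\top)AX_t\big),\tag{1}$$
where $\mathrm{GS}_B$ orthonormalizes in the metric $B$.

Xu and Li give a bound of $O((\lambda_1/\Delta_\dagger)^2\log(1/\epsilon))$ iterations, where the structured gap $\Delta_\dagger$ stays positive even if $\lambda_k=\lambda_{k+1}$. They suggest that the square may be characteristic of gradient methods, and they leave the effect of Barzilai-Borwein (BB) steps open. Their Lemma 6.2 contains a further restriction: the step must be exponentially small in their potential function. The continuous gradient flow follows the subspaces of $\exp(tB^{-1}A)X_0$, so one might expect this restriction to be an artifact of the proof.

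We show that the square can be removed and that the exponential cost in the initial potential cannot. Write $\kappa=L/\Delta$, where $L\ge\lambda_1-\lambda_n$ and $\Delta\le\Delta_\dagger$. Let $K$ bound the tangent of the largest initial angle to the solution space.

- **Lower bound for schedules.** For $k\ge2$, a predetermined schedule with steps in $[0,M/\Delta]$ that reduces the tangent by a factor $\epsilon$ from all such starts has length $\Omega(K/M+\sqrt{K\kappa/M}+\sqrt\kappa\log(1/\epsilon))$. For $k=2$, matrices of order four suffice.
- **A matching schedule.** An explicit schedule with $M=1$ attains this bound up to logarithmic factors, given exact gradients and the values $K,L,\Delta$.
- **Lower bound for adaptive rules.** For every finite $M$, there is a single pair $(A,B)$ on which all sequences of steps in $[0,M/\Delta]$ need $\Omega(\max\{K/M,\min\{K,\kappa\log K\}\})$ iterations. This covers truncated BB steps and line searches. It holds with probability $0.99$ under the Gaussian initialization of rgGenELinK, at the price of a large dimension and a very ill-conditioned $B$.

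Section 2 reviews earlier work, Section 3 collects geometric facts, and Section 4 describes the schedule. Section 5 states the theorems and lemmas, and Section 6 concludes. All proofs are in the supplementary material after the references.

## 2 RELATED WORK

For $k=1$, Ding et al. (2020) and Xu and Li (2021) showed that gradient descent needs only linear dependence on the inverse gap. For blocks, Xu and Gao (2018) and Xu and Li (2020) give global analyses with small steps. The closest later work is Alimisis and Vandereycken (2022). For geodesic steps, they prove a linear rate from Riemannian distance below $\pi/2$. They also show that sufficiently small steps do not increase the largest principal angle, while noting that large steps work in experiments. Wang et al. (2026) give a tight angle-dependent gradient dominance inequality, and Alimisis et al. (2024) obtain local acceleration with momentum. The continuous flow is classical (Yan et al., 1994). We know of no earlier lower bound for step-size schedules or adaptive rules that is polynomial in $K$.

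Power and Krylov methods depend on $K$ only logarithmically. See Ge et al. (2016) for matrix pairs and Massey (2021) for repeated singular values. Oracle lower bounds such as that of Simchowitz et al. (2018) apply to those methods too, so they cannot detect the effect studied here.

Acceleration by step-sizes alone goes back to Young (1953). For smooth convex functions, the silver schedule of Altschuler and Parrilo (2025) has been followed by lower bounds (Ma and Chen, 2026; Jeong and Hong, 2026). Those bounds may choose the objective from a large function class, whereas ours is always the block Rayleigh quotient.

Our schedule uses the recursive ordering of Chebyshev steps introduced by Lebedev and Finogenov (1971); see also Agarwal et al. (2021). Its analysis borrows the noisy power method argument of Hardt and Price (2014). Our lower bound solves stable coordinates forward in time and an unstable one backward, as in the Lyapunov–Perron construction of stable manifolds.

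## 3 RIEMANNIAN GEOMETRY AND OPTIMIZATION

The substitutions $X\to B^{1/2}X$ and $A\to B^{-1/2}AB^{-1/2}$ reduce (1) to the case $B=I$. We work in these coordinates unless stated otherwise, and identify $X$ with its column space. Put $P=XX^\top$ and $\Theta=X^\top AX$. The next iterate $X'$, with projector $P'$, is spanned by
$$\widehat X=X+\alpha(I-P)AX=X(I-\alpha\Theta)+\alpha AX.$$
Since $\widehat X^\top X=I$, the update is well defined and continuous. It is unchanged when a multiple of $I$ is added to $A$, and it acts blockwise on direct sums. We use three more facts.

**Duality.** The complement $X^\perp$ follows the same iteration for $-A$, because $\widehat X^\top(X_\perp-\alpha PAX_\perp)=0$.

**Eigenvector recursion.** If $Au=\lambda u$, then $\widehat X^\top u=\widehat X^\top P(I+\alpha(\lambda I-A))Pu$. Hence
$$P'u=P'P\big(I+\alpha(\lambda I-A)\big)Pu.\tag{2}$$

**A planar example.** For $A=\mathrm{diag}(0,0,-\delta,-\delta)$ and $X=\mathrm{span}(u_1,u_2+wu_3)$, with $u_i$ the coordinate vectors, the next iterate has the same form with
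$$w'=w\,\frac{1+w^2-\alpha\delta}{1+w^2+\alpha\delta w^2}.\tag{3}$$
The multiplier is at least $1-\alpha\delta$ and tends to $1-\alpha\delta$ as $w\to0$.

## 4 PROPOSED SCHEDULE

For $\mu>0$, let $N\in\{1,2,4,\dots\}$ be minimal with $N\ge8\sqrt{L/\mu}$. Define the nodes
$$\nu_j=\mu\Big(1+\frac{N^2}{16}\sin^2\frac{(2j-1)\pi}{4N}\Big),\qquad j=1,\dots,N.$$
They are the roots of $\mathcal T_N(\zeta(x))$, where $\mathcal T_N$ is the Chebyshev polynomial and $\zeta(x)=1-32(x-\mu)/(\mu N^2)$.

For $l=1,2,4,\dots,N$, the value of $\mathcal T_l(\zeta(\nu_j))$ partitions the nodes into classes of size $l$. These partitions are nested because $\mathcal T_{2l}=2\mathcal T_l^2-1$. A **$\mu$-cycle** takes the steps $1/\nu_j$ in any order that keeps every class consecutive. Each step is at most $1/\mu$. Since $\nu_1\le2\mu$ and $\nu_j\ge\mu(1+(2j-1)^2/64)$, the sum $\tau$ of the steps satisfies
$$1/(2\mu)\le\tau\le8/\mu.\tag{4}$$

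**Algorithm 1** (step-sizes for (1); $C_1$ and $C_2$ are large absolute constants)

1. Set $\Lambda=\log(2kK\kappa)$, $D=C_1\Lambda^2$ and $R=10^5K\Lambda D$.
2. For $\omega=L,L/2,L/4,\dots$, ending with the first value below $\Delta$, run a *phase* of two stages. Each stage repeats the $R\omega$-cycle until the steps of that stage sum to at least $10D/\omega$.
3. Run $\lceil C_2(D\Lambda+\log(1/\epsilon))\rceil$ copies of the $\Delta$-cycle.

## 5 ANALYSIS

Throughout, $c,C>0$ are absolute constants that may change from line to line. We assume $K\ge4$, $\kappa\ge8$, $1\le M<\infty$ and $0<\epsilon\le1/2$.

**Structure of Solution Space.** We follow Xu and Li (2020). Let $\lambda_1\ge\dots\ge\lambda_n$ have eigenvectors $u_i$, and let $U_j=[u_1,\dots,u_j]$. Put $\Delta_j=\lambda_j-\lambda_{j+1}$ and $\Delta_0=\Delta_n=\infty$. If $\Delta_k>0$, set $k'=k''=k$. Otherwise let $k'+1,\dots,k''$ be the indices of the eigenvalues equal to $\lambda_k$. The solutions are the $k$-dimensional spaces between $U_{k'}$ and $U_{k''}$, and $\Delta_\dagger=\min\{\Delta_{k'},\Delta_{k''}\}$. Let $\mathcal C(L,\Delta)$ be the class of pairs with $\lambda_1-\lambda_n\le L$ and $\Delta_\dagger\ge\Delta$.

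**Potential Functions.** Let $\theta(X)$ be the largest of the principal angles that $X$ makes with $U_{k'}$ and with $U_{k''}$, and write $\theta_t=\theta(X_t)$. It vanishes exactly on the solutions. When $\Delta_k>0$, put $\mathrm{Det}(X)=|\det(U_k^\top X)|$. The potential of Xu and Li is then $\psi=-2\log\mathrm{Det}$, and $\tan\theta\le1/\mathrm{Det}=e^{\psi/2}$.

A schedule $\alpha_0,\dots,\alpha_{T-1}$ is **valid** if (1) gives $\tan\theta_T\le\epsilon\tan\theta_0$ for all pairs in $\mathcal C(L,\Delta)$ and all starts with $\tan\theta_0\le K$. It may depend on $k,K,L,\Delta,\epsilon$.

**Theorem 5.1.** *For $k\ge2$, every valid schedule with steps in $[0,M/\Delta]$ has*
$$T\ge c\Big(\frac KM+\sqrt{\frac{K\kappa}M}+\sqrt\kappa\log\frac1\epsilon\Big).$$
*This holds even if validity is required only for $B=I$, $n=k+2$, $\Delta_k>0$, and starts with $\psi\le2\log K$.*

**Theorem 5.2.** *For every $k\ge1$, Algorithm 1 is valid. Its steps lie in $(0,1/\Delta]$, and its length is*
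$$O\Big(K\Lambda^6+\sqrt{K\kappa}\,\Lambda^{7/2}+\sqrt\kappa\log\frac1\epsilon\Big),\qquad\Lambda=\log(2kK\kappa).$$

**Theorem 5.3.** *Given $K,L,\Delta,M$, there are $n$, $k$ and a pair $(A,B)\in\mathcal C(L,\Delta)$ with the following property. Let $X_0=\mathrm{GS}_B(W)$, where $W\in\mathbb R^{n\times k}$ is standard Gaussian. With probability at least $0.99$, we have $\tan\theta_0<K$, and every sequence of steps in $[0,M/\Delta]$ gives $\theta_t>\pi/4$ for all*
$$t\le c\max\big\{K/M,\ \min\{K,\kappa\log K\}\big\}.$$
*Moreover, $A\succeq0$, $\lambda_{k+1}/\lambda_k\le1-4/\kappa$, and $B$ has two distinct eigenvalues.*

The lower bounds rest on the following idea. The gradient flow preserves the sign of $\det(U_k^\top X)$. A discrete step adds to this determinant a term of order $\alpha^2$, which is absent when $k=1$. Near a suitable saddle these terms all have one sign, so they accumulate and can cancel the initial determinant. A later long step might undo the damage. We prevent this by tuning one eigenvalue so that, by the end of the first long step, the iterate lies in an invariant set that contains no solution.

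**Lemma 5.4.** *Let $k=2$ and $A_a=\mathrm{diag}(a,0,-1,-2)$. Consider steps $h_0,\dots,h_{m-1}\in[0,1/4]$, and put*
$$s_t=\sum_{i<t}h_i,\qquad H=\sum_{t<m:\ s_t\le1/16}h_t^2.$$

*(a) For $a=1$, some start has $\mathrm{Det}(X_0)\ge cH$ and $\theta_m=\pi/2$.*

*(b) If the next step is $h_m>1/4$, there are $a\in[\min\{1,1/h_m\},6]$ and a start such that $\theta_t=\pi/2$ for all $t>m$, whatever the later steps. This start has $\mathrm{Det}(X_0)\ge caH$. If $a\le1$ or $s_m\le1/16$, it also has $\mathrm{Det}(X_0)\ge ce^{-Cs_m}$.*

The lemma forces a valid schedule to contain many short steps. Their reciprocals are roots of a polynomial that is bounded on $[\Delta,L]$. Counting those roots gives the term $\sqrt{K\kappa/M}$.

For the upper bound, shift $A$ so that $U_{k'}$ and $U_{k''}$ correspond to its positive and nonnegative eigenvalues. When $\Delta_k>0$, put zero at the middle of that gap. Every nonzero eigenvalue then has $\Delta/2\le|\lambda_i|\le L$. Define
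$$\rho_i=\begin{cases}\|Pu_i\|,&\lambda_i<0,\\ \|(I-P)u_i\|,&\lambda_i>0,\end{cases}\qquad d_\omega^2=\sum_{|\lambda_i|>\omega}\rho_i^2.$$
Then $d_L=0$ and $\sin\theta\le d_0\le\sqrt{2k}\sin\theta$.

Let $A_\omega$ be $A$ with its eigenvalues clipped to $[-\omega,\omega]$. At level $\omega$, call $X$ *$\gamma$-ordered* if the Rayleigh quotient of $A_\omega$ is at least $-\gamma$ on $X$ and at most $\gamma$ on $X^\perp$. Every $X$ is $\omega$-ordered.

Each phase turns a tiny $d_\omega$ into a tiny $d_{\omega/2}$. The next two lemmas describe one $\mu$-cycle, and both assume $0\le\omega\le\mu/(320(1+\log N))$.

**Lemma 5.5.** *Let $x\in[0,L]$. Over any consecutive steps of the cycle, the product of the factors $|1-\alpha_tx|+\alpha_t\omega$ is at most $\Gamma_0=10(4N^2)^{2\log_2N+2}$. If $x\ge\mu-\omega$, the product over the whole cycle is at most $1/2$.*

**Lemma 5.6.** *There is $\Gamma\le\exp(C\log^2(2N))$ with the following property. If a cycle starts with $d=d_\omega(X_0)\le1/\Gamma$, then $d_\omega\le\Gamma d$ throughout it. If in addition its iterates are $\gamma$-ordered, with $0\le\gamma\le\omega$, then for all $\lambda_i\ne0$,*
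$$\rho_i(X_N)\le\Big(\max\{e^{-\tau(|\lambda_i|-\gamma)},\tfrac12\}+\Gamma d\Big)\rho_i(X_0).$$

The last lemma supplies the ordering. Write $\Pi$ with a subscript for a spectral projector of $A$. Let $\chi_s(X)$ be the larger of
$$\max_{0\ne x\in X}\frac{\|\Pi_{<-s}x\|}{\|\Pi_{\ge0}x\|}\quad\text{and}\quad\max_{0\ne x\in X^\perp}\frac{\|\Pi_{>s}x\|}{\|\Pi_{\le0}x\|}.$$
Thus $\chi_s\le\chi_0=\tan\theta$.

**Lemma 5.7.** *Suppose that $\alpha\omega\le1/2$, $\tan\theta(X)\le2K$, and $\xi=3K(2\alpha^2\omega^2+4\alpha Ld_\omega(X))<1$. Then for $0\le s\le\omega$,*
$$\chi_s(X')\le\frac{(1-\alpha s)\chi_s(X)+\xi}{1-\xi}.$$

We end the section with four remarks.

**1)** Fix $\kappa$ and $M$. By Theorem 5.1, a guarantee for constant or mixed steps that uses only a bound $\psi_0$ on the initial potential needs $\Omega(e^{\psi_0/2})$ iterations.

**2)** The assumption $k\ge2$ is necessary. For $k=1$, the step $1/L$ multiplies $\tan\theta$ by at most $1-1/(2\kappa)$ whenever $\theta<\pi/2$.

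**3)** In Theorem 5.3, conjugate gradient solves systems in $B$ exactly in two iterations, so inexact solves play no role. From the same start, the power method reaches $\theta\le\pi/4$ within $\lceil(\kappa/4)\log K\rceil$ iterations. Hence, when $K\ge\kappa\log K$, no capped rule improves on this power method bound by more than a constant factor. For fixed $\kappa$ and $M$, every capped rule is exponentially slower.

**4)** In Theorem 5.3, the dimension and the condition number of $B$ depend on $K,\kappa,M$, and we do not estimate them. Our lower bounds make no claim about Gaussian starts with well-conditioned $B$.

## 6 CONCLUSION

For predetermined steps of size $O(1/\Delta)$ and exact gradients, we have found the worst-case iteration complexity of the block Riemannian gradient eigensolver up to logarithmic factors. Step-sizes alone give a square-root dependence on the structured gap. They cannot give the logarithmic dependence on the start that power and Krylov methods have, and for a fixed cap adaptivity does not help. It remains open whether $M$ can be removed from Theorem 5.1, and whether the term $\sqrt{K\kappa}$ is necessary for adaptive rules.

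## SUPPLEMENTARY MATERIAL

### A Proof of Lemma 5.4

We use the Poincaré–Miranda theorem (Miranda, 1940). It states that a continuous map $F$ from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if each $F_i$ is nonpositive on the lower $i$-th face and nonnegative on the upper $i$-th face.

**Step 1: the exact update.** Let $x_1,x_2$ be an orthonormal basis of $X\subset\mathbb R^4$. Put $\Omega=x_1\wedge x_2$ and $g_i=(I-P)Ax_i$. Both $g_i$ lie in $X^\perp$, so $g_1\wedge g_2=g\,{*\Omega}$. Here $*$ is the Hodge star and $g=\det[x_1,x_2,Ax_1,Ax_2]$. After a step $h$, the Plücker coordinates are therefore proportional to
$$\big(1+h(\lambda_i+\lambda_j-\mathrm{tr}\,\Theta)\big)\Omega_{ij}+h^2g\,(*\Omega)_{ij}.$$

Use the chart
$$X=\mathrm{span}(u_1+yu_2-qu_4,\ u_3+pu_2+xu_4).$$
Its coordinates $(12,13,14,23,24,34)$ are $(p,1,x,y,v,q)/\sqrt Z$, where $v=xy+pq$ and $Z=1+p^2+q^2+x^2+y^2+v^2$. In particular, $\mathrm{Det}(X)=|p|/\sqrt Z$.

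We have $\mathrm{tr}\,\Theta=\sum_{i<j}(\lambda_i+\lambda_j)\Omega_{ij}^2$ and $g=\sum_{i<j}\lambda_i\lambda_j\Omega_{ij}(*\Omega)_{ij}$. For $A_a$ this gives $\mathrm{tr}\,\Theta=a-1-\beta$, with
$$\beta=\frac{-p^2+x^2+ay^2+(a+1)v^2+(a+2)q^2}Z,\qquad g=\frac{(a+2)pq-axy}Z.$$
Put $E=1+h\beta-h^2gv$. When $E\ne0$, the update is
$$\begin{aligned}Ep'&=(1+h+h\beta)p+h^2gq,&Eq'&=(1-(a+2)h+h\beta)q+h^2gp,\\ Ex'&=(1-h+h\beta)x+h^2gy,&Ey'&=(1-ah+h\beta)y+h^2gx.\end{aligned}\tag{5}$$

Substitute $p=rqy$. Then $g=y\hat g$ with $\hat g=((a+2)rq^2-ax)/Z$. Also $Eq'=\varphi^qq$ and $Ey'=\varphi^yy$, where
$$\varphi^q=1-(a+2)h+h\beta+h^2gry,\qquad\varphi^y=1-ah+h\beta+h^2\hat gx.$$

**Step 2: trial trajectories.** Fix a small absolute constant $\eta>0$. Given $a\in[0,6]$ and $r_0,\dots,r_m\in[0,1]$, set $x_0=y_0=q_0=\eta$ and $p_t=r_tq_ty_t$. For $t<m$, define $x_{t+1}$ by (5) and put
$$q_{t+1}=q_t(\varphi^q_t)_+/E_t,\qquad y_{t+1}=y_t(\varphi^y_t)_+/E_t.$$

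We claim that $x_t,y_t,q_t\ge0$ and $x_t+y_t+q_t\le3\eta$. Assume this at time $t$ and drop the index. With absolute implied constants,
$$E=1+O(h\eta^2),\quad\varphi^q=1-(a+2)h+O(h\eta^2),\quad\varphi^y=1-ah+O(h\eta^2).\tag{6}$$
Thus $0\le q'\le(1-h)q$ and $\varphi^y\ge\varphi^q$. Next,
$$Ex'=(1-h+h\beta-h^2ay^2/Z)x+h^2(a+2)rq^2y^2/Z,$$
so $(1-2h)x\le x'\le x+O(hq\eta^3)$. Finally,
$$\varphi^y-E=-ah+h^2\hat g(x+yv)\le8h^2q^2(x+yv),$$
so $0\le y'\le y+O(hq\eta^3)$. The decrease of $q$ outweighs both possible increases, which proves the claim. We also obtain
$$x_t\ge\eta e^{-4s_t}.\tag{7}$$

**Step 3: the matching equations.** For $t<m$, with the other quantities taken at time $t$, define
$$F_t=\Big(1+h+h\beta+\frac{h^2(a+2)q^2}Z\Big)r_t-\frac{h^2ax}Z-\frac{(\varphi^q)_+(\varphi^y)_+}E\,r_{t+1}.$$
Suppose that $F_t=0$ and $\varphi^q_t\ge0$ for all $t<m$. Then the positive parts are inactive, and $q_ty_tF_t=0$ is the first equation of (5). The trial trajectory is therefore a true trajectory.

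Clearly $F_t\le0$ when $r_t=0$. By (6), $(\varphi^q)_+(\varphi^y)_+/E\le1$. So $F_t\ge h-O(h\eta)\ge0$ when $r_t=1$.

For part (a), fix $a=1$ and $r_m=0$, and apply Poincaré–Miranda in $r_0,\dots,r_{m-1}$. All $\varphi^q_t$ are positive by (6). We obtain a true trajectory with $p_m=0$, that is, $\theta_m=\pi/2$.

**Step 4: the long step.** For part (b), let $r_m$ and $a$ vary as well. With all quantities at time $m$, put $\tilde x=x+rq^2$ and
$$f=u_1+yu_2-qu_4,\qquad w=u_3-rqu_1+\tilde xu_4,\qquad z=f-\frac{f^\top w}{w^\top w}w.$$
Then $w,z$ form an orthogonal basis of $X_m$, and $w\perp u_2$. Their Rayleigh quotients are $\vartheta_w=-1+O(\eta^2)$ and $\vartheta_z=a+O(\eta^2)$, with $\vartheta_z\le a$. Define
$$F_m=(a-\vartheta_w)r_m-(2+\vartheta_w)\tilde x,\qquad F_{m+1}=-\min\{\varphi^q_0,\dots,\varphi^q_{m-1},\,1/h_m-\vartheta_z\}.$$
From $f^\top w=-q(r+\tilde x)$ and $f^\top A_aw=q(2\tilde x-ar)$, we get $z^\top A_aw=-qF_m$.

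We have $F_m\le0$ at $r_m=0$ and $F_m>0$ at $r_m=1$. At $a=0$, every entry of the minimum is positive, so $F_{m+1}<0$. At $a=6$, we have $\vartheta_z>4>1/h_m$, so $F_{m+1}>0$.

Poincaré–Miranda now gives a common zero of $F_0,\dots,F_{m+1}$. There all $\varphi^q_t\ge0$, so the trajectory is a true one. One of two cases occurs.

- *Some $\varphi^q_t$ vanishes.* Then $a\ge1$ by (6), and $p_{t+1}=q_{t+1}=0$. So $X_{t+1}$ is the sum of a line in $\mathrm{span}(u_1,u_2)$ and a line in $\mathrm{span}(u_3,u_4)$. Every later iterate has this form, and hence has $\theta=\pi/2$.
- *We have $\vartheta_z=1/h_m$.* Then $a\ge1/h_m$. The vector $(I-h_mA_a)z$ is orthogonal to both $z$ and $w$, while $P_mu_2$ is a multiple of $z$. By (2), $P_tu_2=0$ for all $t>m$, so $\theta_t=\pi/2$.

**Step 5: the initial determinant.** In both parts, $\mathrm{Det}(X_0)=r_0\eta^2/\sqrt{Z_0}\ge cr_0$. Call step $t$ *tame* if $(a+2)h_t\le3/4$. For a tame step, (6) gives $\varphi^q_t\varphi^y_t/E_t\ge e^{-Ch_t}$. So $F_t=0$ implies
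$$r_t\ge e^{-Ch_t}\big(\tfrac12ah_t^2x_t+\mathbf 1_{\{t\text{ tame}\}}\,r_{t+1}\big).$$
If $s_t\le1/16$, all steps before $t$ are tame. Unrolling the inequality and using (7) gives $r_0\ge caH$.

If $a\le1$ or $s_m\le1/16$, all steps before $m$ are tame. In part (b), $F_m=0$ gives $r_m\ge x_m/8$, and hence $r_0\ge ce^{-Cs_m}$. ∎

### B Proof of Theorem 5.1

It suffices to treat $k=2$. For larger $k$, append $k-2$ eigenvectors with eigenvalue $0$ and include them in $X_0$.

**The residual polynomial.** Let $Q(z)=\prod_{t<T}(1-\alpha_tz)$. Letting $w\to0$ in (3), validity gives $|Q|\le\epsilon$ on $[\Delta,L]$. Bernstein's growth inequality for polynomials gives $|Q(z)|\le\epsilon\max_\pm|u\pm\sqrt{u^2-1}|^T$, where $u=(L+\Delta-2z)/(L-\Delta)$. For $\Delta\le x\le L$ and $|z|\le ex$, we have $|u-1|\le Cx/L$. Therefore
$$|Q(z)|\le\epsilon\exp\big(CT\sqrt{x/L}\big).\tag{8}$$
Taking $z=0$ and $x=\Delta$ yields $T\ge c\sqrt\kappa\log(1/\epsilon)$. This proves the theorem when $K/M$ is bounded by a constant, so assume that $K/M$ is large.

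By Jensen's formula, (8) and $Q(0)=1$, the polynomial $Q$ has at most $CT\sqrt{x/L}$ roots in $[0,x]$. The same bound is trivial for $x>L$. Grouping the roots $1/\alpha_t$ dyadically, we get for all $x\ge\Delta$
$$\sum_{\alpha_t\le1/x}\alpha_t\le\sum_{j\ge0}\frac{CT\sqrt{2^{j+1}x/L}}{2^jx}\le\frac{C'T}{\sqrt{xL}}.\tag{9}$$

**Many short steps.** Put $h_t=\Delta\alpha_t$. Let $m$ be the first index with $h_m>1/4$, or $m=T$ if there is none. Apply Lemma 5.4 to $\Delta A_a$, which lies in $\mathcal C(L,\Delta)$ because $\kappa\ge8$. The resulting start has $\theta_T=\pi/2$, so validity forces $\mathrm{Det}(X_0)<1/K$.

We claim that $s_m>1/16$. If $m=T$, this follows from $1-s_T\le Q(\Delta)\le1/2$. If $m<T$ and $s_m\le1/16$, the lemma would give $\mathrm{Det}(X_0)\ge c>1/K$.

Since $a\ge1/M$, the lemma also gives $H\le CM/K$. Put $h_*=32CM/K\le1$. The steps appearing in $H$ sum to more than $1/16$. Those exceeding $h_*$ sum to at most $H/h_*\le1/32$. Hence
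$$\sum_{h_t\le h_*}h_t\ge1/32.$$
This gives $T\ge1/(32h_*)\ge cK/M$. By (9) with $x=\Delta/h_*$, it also gives $T\ge c\sqrt{\kappa/h_*}\ge c'\sqrt{K\kappa/M}$. ∎

### C Proof of Theorem 5.3

Let $T=\lfloor c_0\max\{K/M,\min\{K,\kappa\log K\}\}\rfloor$, with $c_0$ a small absolute constant. A *witness* for a sequence in $[0,M/\Delta]^T$ consists of:

- a diagonal matrix of order four with $\lambda_2=0$, $\lambda_3\le-\Delta$ and spectrum in $[-L/4,3L/4]$;
- a two-dimensional start with $\tan\theta_0<K$ and $\theta_T>\pi/4$.

**Every sequence has a witness.** For $T=0$, use the planar example with $\delta=\Delta$ and $w=2$. Otherwise $K\ge1/c_0$. For a scale $\delta\in[\Delta,L/8]$ chosen below, put $h_t=\delta\alpha_t$ and define $m$ as in Section B.

If $m=T$ and $s_T\le1/16$, the planar example with $w=2$ is a witness, since $w_T\ge2(1-s_T)>1$. In the remaining cases, apply Lemma 5.4 to $\delta A_a$. It suffices to show that $\mathrm{Det}(X_0)>1/K$.

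When $s_m>1/16$, Cauchy–Schwarz gives $H\ge1/(256T)$. So $\mathrm{Det}(X_0)\ge c/T$ if $m=T$. If $m<T$, then
$$\mathrm{Det}(X_0)\ge\frac cT\min\{1,1/h_m\}\quad\text{and}\quad\mathrm{Det}(X_0)\ge c\min\{1/T,e^{-Cs_m}\}.\tag{10}$$
Both bounds are immediate for $s_m\le1/16$. For $s_m>1/16$, the first uses $a\ge\min\{1,1/h_m\}$, and the second follows by separating $a\ge1$ from $a\le1$.

If $T\le c_0K/M$, take $\delta=\Delta$. Then $\mathrm{Det}(X_0)\ge c/(TM)>1/K$.

Otherwise $T\le c_0\min\{K,\kappa\log K\}$. Let $j$ be the first index with $\alpha_j>2/L$.

- If there is no such index, take $\delta=L/8$, so that $m=T$.
- If $\alpha_j\le1/\Delta$, take $\delta=\min\{L/8,1/\alpha_j\}$. Then $m=j$ and $h_m\le1$, and the first bound in (10) suffices.
- If $\alpha_j>1/\Delta$, take $\delta=\Delta$. Then $m=j$ and $s_m\le2T/\kappa\le2c_0\log K$, and the second bound suffices.

**One instance for all sequences.** A fixed witness works for a relatively open set of sequences. By compactness, finitely many witnesses cover $[0,M/\Delta]^T$. Let $\tilde A$ be the direct sum of their matrices plus $(L/4)I$, and let $X_*$ be the direct sum of their starts, with $k=\dim X_*$. Then $0\preceq\tilde A\preceq LI$, $\lambda_k=L/4$ and $\lambda_{k+1}\le L/4-\Delta$.

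The angle $\theta$ of a direct sum is the maximum over its blocks. So from $X_*$ we have $\tan\theta_0<K$, and $\theta_T>\pi/4$ for every sequence. Zero steps are allowed, so the same holds at every $t\le T$. By compactness again, these strict inequalities persist on a neighborhood of $X_*$.

**The Gaussian start.** Let $P_*$ be the projector onto $X_*$. Set $B^{1/2}=I+bP_*$ and $A=B^{1/2}\tilde AB^{1/2}$. In the coordinates of Section 3, the start is spanned by $(I+bP_*)W$. Almost surely $P_*W$ has rank $k$, so this space tends to $X_*$ as $b\to\infty$. For large $b$, it lies in the neighborhood with probability at least $0.99$. ∎

### D Proofs of Lemmas 5.5–5.7

**Proof of Lemma 5.5.** Neighboring nodes satisfy
$$\nu_{j+1}-\nu_j=\frac{\mu N^2}{16}\sin\frac\pi{2N}\sin\frac{j\pi}N\ge\frac\mu8.$$
So there is $x'\in[0,\mu+4L]$ with $|x'-x|\le\omega$ and at distance at least $\omega$ from all nodes. For $\omega>0$,
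$$|\nu_j-x|+\omega\le|\nu_j-x'|\big(1+2\omega/|\nu_j-x'|\big).$$
The last factor is at most $3$ for the nearest node on either side of $x'$. It is at most $\exp(16\omega/(i\mu))$ for the $i$-th node beyond that one. These factors have product at most $9\exp(32\omega(1+\log N)/\mu)<10$. So each product in the lemma is at most ten times the corresponding product of $|1-\alpha_tx'|$. This is trivially true for $\omega=0$ as well.

A run of consecutive steps is a disjoint union of at most $2\log_2N+2$ classes. A class of size $l$ contributes
$$\frac{|\mathcal T_l(\zeta(x'))-b|}{\mathcal T_l(\zeta(0))-b},$$
where $b$ is a root of $\mathcal T_{N/l}$. For $x'\ge\mu$ we have $|\zeta(x')|\le1$, so this is at most $2/(1-\cos\frac\pi{2N})\le4N^2$. For $x'\le\mu$ it is at most $1$. This proves the first claim.

If $x\ge\mu-\omega$, then $-1\le\zeta(x')\le1+1/(5N^2)$. Hence $|\mathcal T_N(\zeta(x'))|\le\cosh\sqrt{2/5}<1.21$. By convexity, $\mathcal T_N(\zeta(0))\ge33$. The whole product is therefore at most $12.1/33<1/2$. ∎

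**Proof of Lemma 5.6.** We give the estimates for $\lambda_i=-b<0$. By duality, they hold for positive eigenvalues too. By (2), $P_{t+1}u_i=S_tP_tu_i$, where
$$S_t=P_{t+1}P_t\big(I-\alpha_t(bI+A)\big)P_t.$$
Put $\ell=1+L/\mu\le2N^2$. Then $\|S_t\|\le\ell$, and so $d_\omega(X_{t+1})\le\ell\,d_\omega(X_t)$.

Let $\Pi_+,\Pi_0,\Pi_-$ be the spectral projectors for $(\omega,\infty)$, $[-\omega,\omega]$ and $(-\infty,-\omega)$. For any iterate, $\|(I-P)\Pi_+\|$ and $\|P\Pi_-\|$ are at most $d_\omega$. So the following hold up to errors of norm $C\ell^2d_\omega(X_t)$:

- both $S_t\Pi_+$ and $\Pi_+S_t$ equal $(I-\alpha_t(bI+A))\Pi_+$;
- $S_t\Pi_-$, $\Pi_-S_t$ and $\alpha_t(A-A_\omega)P_t\Pi_0$ vanish.

Hence $\|S_t-\bar S_t\|\le C\ell^2d_\omega(X_t)$, with $C\ge1$, for the block diagonal matrix
$$\bar S_t=\big(I-\alpha_t(bI+A)\big)\Pi_++\Pi_0P_{t+1}P_t\big(I-\alpha_t(bI+A_\omega)\big)P_t\Pi_0.$$

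The first block is diagonal with entries $1-\alpha_tx$, where $x\in[b,L]$ does not depend on $t$. If $X_t$ is $\gamma$-ordered, which always holds for $\gamma=\omega$, the second block has norm at most
$$\max_{-\gamma\le\vartheta\le\omega}|1-\alpha_t(b+\vartheta)|\le|1-\alpha_tb|+\alpha_t\omega.$$
By Lemma 5.5, every product of consecutive $\bar S_t$ has norm at most $\Gamma_0$.

The full product has norm at most $\max\{e^{-\tau(b-\gamma)},1/2\}$. For the second block, use Lemma 5.5 if $b\ge\mu-\omega$; otherwise the displayed maximum equals $1-\alpha_t(b-\gamma)$. For the first block, use Lemma 5.5 if $x\ge\mu$; otherwise $0\le1-\alpha_tx\le e^{-\alpha_tb}$.

Set $\Gamma=4CN\ell^2\Gamma_0^3$. Suppose that $d_\omega\le2\Gamma_0d$ up to time $t<N$. Each error so far is at most $\varepsilon'=2C\ell^2\Gamma_0d$, and $N\Gamma_0\varepsilon'\le1$. Expanding the product gives
$$\|S_t\cdots S_0-\bar S_t\cdots\bar S_0\|\le\Gamma_0\big((1+\Gamma_0\varepsilon')^N-1\big)\le2N\Gamma_0^2\varepsilon'=\Gamma d\le1.$$
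Thus every $\rho_i$ has grown by a factor at most $2\Gamma_0$ at time $t+1$, which closes the induction. The case $t=N-1$ gives the final inequality. ∎

**Proof of Lemma 5.7.** With $\Theta_\omega=X^\top A_\omega X$,
$$\widehat X=(I+\alpha A_\omega)X(I-\alpha\Theta_\omega)+\alpha^2A_\omega X\Theta_\omega+\alpha(I-P)(A-A_\omega)X.$$
The last two terms have norms at most $\alpha^2\omega^2$ and $2\alpha Ld_\omega$. Also $\|(I-\alpha\Theta_\omega)^{-1}\|\le2$. So every vector of $X'$ has the form $(I+\alpha A_\omega)x+f$, with $x\in X$ and
$$\|f\|\le(2\alpha^2\omega^2+4\alpha Ld_\omega)\|x\|\le\xi\|\Pi_{\ge0}x\|.$$
The last step uses $\tan\theta\le2K$. The map $I+\alpha A_\omega$ does not shrink $\|\Pi_{\ge0}x\|$, and it multiplies $\|\Pi_{<-s}x\|$ by at most $1-\alpha s$. This bounds the first ratio in $\chi_s(X')$. Duality bounds the second. ∎

### E Proof of Theorem 5.2

Every cycle has $\mu\ge\Delta$. So its steps are at most $1/\Delta$ and its length is $N\le16\sqrt\kappa$. We may therefore use a common value $\Gamma\le\exp(C\Lambda^2)$, with $C$ independent of $C_1$. The hypothesis on $\omega/\mu$ in Lemma 5.6 holds by the choice of $R$.

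Put $\sigma=e^{-D}$. For $C_1$ large,
$$\Gamma\sigma\,DR\kappa\le10^{-6}.\tag{11}$$
There are at most $2\Lambda$ phases, and each has $\omega\ge\Delta/2$. By (4), $1/(2R)\le\tau\omega\le8/R$. So a phase has step sum at most $22D/\omega$ and contains at most $44DR$ cycles.

We show by induction that phase $\omega$ starts with $d_\omega\le\sigma$ and ends with $d_{\omega/2}\le\sigma$, and that $\tan\theta\le2K$ throughout. The first phase starts with $d_L=0$.

**The residual $d_\omega$ stays small.** By Lemma 5.6 with $\gamma=\omega$, a cycle multiplies $d_\omega$ by at most $1+\Gamma d_\omega$. By (11), $d_\omega\le2\sigma$ at all cycle boundaries of the phase. Hence $d_\omega\le2\Gamma\sigma$ at all its iterates.

**The angle stays bounded.** The quantities $\xi$ of Lemma 5.7 sum over this phase to at most
$$132KD/R+1056K\kappa\Gamma\sigma D.$$
Their sum over this phase and all earlier ones is therefore at most $1/100$. With $s=0$, the lemma gives $1+\tan\theta_{t+1}\le(1+\tan\theta_t)/(1-\xi_t)$. Inductively, $1+\tan\theta_t\le(1+K)/0.99$, so $\tan\theta_t\le2K$.

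**The first stage orders the iterate.** Apply Lemma 5.7 with $s=\omega/8$. From the end of the first stage to the end of the phase,
$$\chi_s\le(2Ke^{-10D/8}+0.01)/0.99\le1/3.$$
For a unit vector $x\in X$, this gives $x^\top A_\omega x\ge-\omega/8-\omega/9\ge-\omega/4$. The dual bound holds on $X^\perp$. So all iterates of the second stage are $\omega/4$-ordered.

**The second stage contracts.** For $|\lambda_i|>\omega/2$, Lemma 5.6 and (11) show that each cycle of this stage multiplies $\rho_i$ by at most
$$e^{-\tau\omega/4}+2\Gamma\sigma\le e^{-\tau\omega/5}.$$
The stage thus ends with $d_{\omega/2}\le\sqrt{2k}\,e^{-2D}\le\sigma$. This completes the induction.

**The final cycles.** The last phase has $\omega/2<\Delta/2$, so it ends with $d_0=d_{\omega/2}\le\sigma$. In every cycle so far, Lemma 5.6 with $\gamma=\omega$ bounds the growth of each $\rho_i$ by $e^{\tau\omega}+2\Gamma\sigma\le e^{2\tau\omega}$. At the end of the phases we therefore also have
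$$d_0\le e^{88D\Lambda}\sqrt{2k}\,\tan\theta_0.$$

Apply Lemma 5.6 to the $\Delta$-cycles with $\omega=\gamma=0$. Since $\tau|\lambda_i|\ge1/4$ for all $\lambda_i\ne0$, each cycle multiplies $d_0$ by at most $e^{-1/4}+\Gamma\sigma\le0.8$. Also $\tan\theta\le2d_0$ when $d_0\le\sigma$. For $C_2$ large, Line 3 of Algorithm 1 therefore gives $\tan\theta_T\le\epsilon\tan\theta_0$.

**Length.** The phases use at most
$$\sum_\omega44DR\Big(1+16\sqrt{\frac L{R\omega}}\Big)=O\big(\Lambda DR+D\sqrt{R\kappa}\big)=O\big(K\Lambda^6+\sqrt{K\kappa}\,\Lambda^{7/2}\big)$$
steps. The final cycles use $O(\sqrt\kappa(\Lambda^3+\log(1/\epsilon)))$ more. ∎
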